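# Lower Bounds and an Optimal Algorithm for Few-Round Column Sampling in the Modified Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Nyström method approximates a symmetric matrix from a subset of its columns. Wang and Zhang (2014) choose the columns by one uniform step and two adaptive steps. The best known analysis of their algorithm asks for $O(k/\epsilon+\mu k\log k)$ columns, where $k$ is the target rank, $\mu$ is the coherence, and $1+\epsilon$ is the error ratio.

We determine, up to a constant factor, how far this number can be lowered by any algorithm that receives the same kind of feedback in a fixed number of adaptive rounds. For two rounds and fixed $\epsilon$, the answer is $\Theta(k(\mu\log k)^{1/3})$ when the coherence is large and $\Theta(k\log\log\log k)$ when it is bounded. The lower bound holds for positive semidefinite matrices with unit diagonal. A simple new sampling rule attains it. We also show that ordinary adaptive sampling needs $\Omega(\mu k\log k)$ columns, even with $k^{0.99}$ rounds.

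## 1 Introduction

A kernel method on $m$ data points works with an $m\times m$ symmetric positive semidefinite (SPSD) matrix, which is often too large to store or factorize. The Nyström method (Williams and Seeger, 2001) replaces it by an approximation built from $c\ll m$ columns. The modified Nyström method (Wang and Zhang, 2013) combines the same columns optimally in the Frobenius norm. It comes within a factor $1+\epsilon$ of the best rank-$k$ approximation with a number of columns that does not depend on $m$.

Good columns must still be found. Wang and Zhang (2014) proposed the uniform+adaptive² algorithm, which draws a uniform batch and then two batches guided by the residuals. They proved that $O(k\epsilon^{-2}+\mu\epsilon^{-1}k\log k)$ columns suffice for coherence $\mu$, and that every algorithm needs $\Omega(k/\epsilon)$. Wang, Luo and Zhang (2016) lowered the upper bound to $O(k/\epsilon+\mu k\log k)$.

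The term $\mu k\log k$ remains. It can dominate, since $\mu$ may be as large as $m/k$, and it is already the cost of uniform sampling alone. Known lower bounds do not explain it, because a good set of $O(k/\epsilon)$ columns always exists. The question is how much of this term a few rounds of feedback can remove.

We answer it for every fixed number $t$ of rounds. Our contributions are as follows.

- We prove a lower bound for every algorithm that chooses $t+1$ batches of columns using the selected columns, the regression coefficients and the residual norms. The bound is an explicit function of $k$, $\mu$, $\epsilon$ and $t$.
- We match it for all $\mu$ and $\epsilon$. The algorithm samples uniformly from the worst-fitted columns, and its time and space bounds have the same form as those of uniform+adaptive².
- We show that sampling in proportion to the squared residuals cannot achieve this. The bound of Wang, Luo and Zhang is tight for uniform+adaptive².
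- We obtain the same tradeoff for the standard Nyström method in the trace norm, when only the diagonal and the selected columns are read.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 defines the model and states the main result. Section 5 gives the algorithm and Section 6 the lower bounds. The proofs are in the appendices.

## 2 Notation

Let $A$ be a symmetric $m\times m$ matrix. Let $V\in\mathbb R^{m\times k}$ hold orthonormal eigenvectors for the $k$ eigenvalues of largest magnitude, and let $v_j^T$ be its $j$-th row. We write
$$A_k=AVV^T,\qquad \Delta=\|A-A_k\|_F^2,\qquad \mu_k=\frac mk\max_j\|v_j\|_2^2 .$$
The number $\mu_k$ is the *coherence*. Throughout, $k\ge2$, $\mu\ge1$, $\epsilon\in(0,1]$, and
$$L=\log k+1/\epsilon .$$

For an index set $S$, the matrix $X_S$ consists of the corresponding columns of $X$. If the columns $C=A_S$ are selected, then $P=CC^\dagger$ projects onto their span and $R=(I-P)A$ is the *residual*. Selecting more columns multiplies $R$ on the left by an orthogonal projector and makes the newly selected columns of $R$ vanish.

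We write $e_j$ for the standard basis vectors and $J_n$ for the $n\times n$ all-ones matrix. Logarithms are natural. The $i$-fold logarithm is $\log^{(i)}$, and $\log^*k$ is the number of logarithms that bring $k$ down to at most $1$.

## 3 Previous Work

### 3.1 The Nyström Methods

Let $W$ be the principal submatrix of $A$ on $S$. The standard approximation is $CW^\dagger C^T$. The modified approximation is $CUC^T=PAP$, with intersection matrix $U=C^\dagger A(C^\dagger)^T$. The goal is
$$\|A-PAP\|_F\le(1+\epsilon)\|A-A_k\|_F. \tag{1}$$

**Lemma 1 (Lower Error Bound; Wang and Zhang, 2014).** There are SPSD matrices on which (1) requires $\Omega(k/\epsilon)$ columns, however they are chosen.

Their example is block diagonal, with blocks of the form $(1-\alpha)I+\alpha J$. Our hard matrices are built from the same blocks. For one-sided column selection, the bound $\Omega(k/\epsilon)$ is due to Deshpande and Vempala (2006); see also Boutsidis, Drineas and Magdon-Ismail (2011).

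### 3.2 Sampling Algorithms and Their Rounds

*Adaptive sampling* (Deshpande et al., 2006) draws indices independently with probabilities proportional to $\|Re_j\|_2^2$. The adaptive-full scheme of Kumar, Mohri and Talwalkar (2012) repeats this step after a uniform start. Uniform+adaptive² is the case of two repetitions.

**Lemma 2 (Uniform+Adaptive²; Wang, Luo and Zhang, 2016).** With $O(k/\epsilon+\mu_kk\log k)$ columns, uniform+adaptive² attains (1) with probability at least $0.7$.

The same paper attains $O(k/\epsilon)$ columns with a more elaborate algorithm, which first computes an approximate SVD by random projection. Sampling methods that avoid both random projections and coherence use many rounds. Deshpande and Vempala (2006) use $O(k\log k)$ rounds. Musco and Musco (2017) use $O(\log m)$ levels of recursion. Randomly pivoted Cholesky (Chen et al., 2025) updates its probabilities after every column.

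Our algorithm combines two known ideas. Chierichetti et al. (2017) sample uniformly and discard the well-fitted columns, obtaining an $O(k)$-approximation in $\ell_p$ norms from $O(k\log m)$ columns. Cohen et al. (2015) show by a leave-one-out argument that a uniform sample leaves few rows with large estimated leverage. They also observe a tradeoff between the sample size and the progress made in one round.

On the lower-bound side, the $\mu k\log k$ barrier for uniform sampling is a coupon-collector effect, as in Candès and Tao (2010). Hiding one layer behind another to defeat parallel queries goes back to Karp, Upfal and Wigderson (1988). Iterated logarithms occur in round lower bounds for other problems (Sağlam and Tardos, 2013; Agarwal et al., 2017). Hidden blocks give column-query lower bounds for eigenvector and eigenvalue estimation, with no limit on rounds (Bhattacharjee, Musco and Rutkowski, 2026; Menand, Waingarten and Woodruff, 2026). We know of no earlier lower bound that relates rounds, coherence and columns for relative-error column selection.

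## 4 Column Selection with $t$ Adaptive Rounds

A *$t$-round algorithm* knows $m,k,\mu,\epsilon$ and the diagonals of $A$ and $A^2$. It selects an initial batch of columns and then $t$ further batches. After each batch it receives $Ae_j$ and $A^2e_j$ for every selected $j$. It may use randomness and unlimited computation. The matrix $C$ consists of all selected columns.

Such an algorithm knows $C$ and $C^TA$, and hence the coefficients $C^\dagger A$ and all residual norms. Uniform+adaptive² is a $2$-round algorithm. So is any variant that thresholds, reweights or greedily ranks the residuals. Multiplication of $A$ by a random dense matrix lies outside the model.

For $x>0$ define
$$z_0(x)=\frac x\mu,\qquad z_{\ell+1}(x)=x\big(e^{z_\ell(x)}-1\big),$$
and let
$$\xi_t=\min\{x\ge1/\epsilon:\ z_t(x)\ge L\}. \tag{2}$$
For example, $\xi_2$ is the least $x\ge1/\epsilon$ with
$$x\ \ge\ \mu\log\Big(1+\frac1x\log\Big(1+\frac Lx\Big)\Big).$$

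**Theorem 3 (The Optimal Number of Columns).** Fix $t\ge0$, and let $k$ exceed a constant depending only on $t$. Consider $t$-round algorithms that attain (1) with probability at least $1/2$ on every symmetric matrix with $\mu_k\le\mu$. The least number of columns that such an algorithm can use is
$$\Theta(k\,\xi_t).$$
The constants depend only on $t$. The same holds if the input is restricted to SPSD matrices.

Theorem 3 follows from Theorems 5 and 6 below. The next statement evaluates the threshold, and Table 1 shows the outcome for two rounds.

**Proposition 4 (The Size of the Threshold).**

(a) We have $\xi_t\le\max\{1/\epsilon,\ (\mu L)^{1/(t+1)}\}$. If $\mu\ge L^t$ or $\epsilon\le1/\log k$, then $\xi_t$ is at least half of this bound.

(b) For fixed $t,\mu,\epsilon$ and $k\to\infty$, we have $\xi_t=(1+o(1))\,\mu\log^{(t+1)}k$.

**Table 1.** Worst-case number of columns with two adaptive rounds.

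| Regime | Uniform+adaptive² | Best $2$-round algorithm |
|---|---|---|
| $\mu,\epsilon$ fixed | $\Theta(k\log k)$ | $\Theta(k\log\log\log k)$ |
| $\epsilon$ fixed, $\mu\ge L^2$ | $\Theta(\mu k\log k)$ | $\Theta(k(\mu\log k)^{1/3})$ |
| $\epsilon\le1/\log k$ | $\Theta(k/\epsilon+\mu k\log k)$ | $\Theta(k/\epsilon+k(\mu/\epsilon)^{1/3})$ |

## 5 An Optimal Column Sampling Algorithm

The recursion has a simple interpretation. Suppose each batch has about $kx$ columns. Then $z_\ell$ is roughly the number of times batch $\ell$ hits a leading direction that has not yet been captured. While $z_\ell$ is small, discarding the well-fitted columns shrinks the pool of candidates by a factor $x$. Once $z_\ell$ is large, only a fraction $e^{-z_\ell}$ of the directions survives, and the pool shrinks much faster. The last batch needs $\log k$ hits to miss no direction and $1/\epsilon$ hits to average out the noise.

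**Algorithm 1 (Filtered Uniform Sampling).**

1. **Input:** a symmetric matrix $A$ and parameters $k,\mu,\epsilon,t$.
2. Set $x=\xi_t$, $z_\ell=z_\ell(x)$, $a=300\cdot21^t$ and $s=\lceil akx\rceil$.
3. **Batches $\ell=0,\dots,t$.** Let $R$ be the residual left by the earlier batches. Let $T_\ell$ contain the $n_\ell=\lfloor mz_0/z_\ell\rfloor$ indices with the largest $\|Re_j\|_2$. Draw $2s$ indices independently and uniformly from $T_\ell$.
4. **Addition to batch $t$.** Using the same residual $R$, draw $s$ indices independently from outside $T_t$, with probabilities proportional to $\|Re_j\|_2^2$.
5. **Return** all drawn columns $C$, and $U=C^\dagger A(C^\dagger)^T$.

A draw is skipped if its set is empty or has total weight zero.

**Theorem 5 (Filtered Uniform Sampling).** Let $A$ be symmetric with $\mu_k\le\mu$. Algorithm 1 is a $t$-round algorithm that selects $c\le(2t+3)s$ columns. With probability at least $0.9$,
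$$\|A-CUC^T\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$

For fixed $t$, the work is that of adaptive sampling: $O(mc^2)$ operations, products of $A$ with $O(c)$ vectors, and $O(mc)$ space.

**Remark 1.** The coherence need not be computed. Given a column budget, one can run the algorithm with the largest $\mu$ that the budget allows in (2). Since $\mu_k\le m/k$ always holds, two rounds and $O(k/\epsilon+k^{2/3}(mL)^{1/3})$ columns suffice for every symmetric matrix.

## 6 Lower Bounds

### 6.1 Lower Bound for All $t$-Round Algorithms

**Theorem 6 (Lower Bound for $t$ Rounds).** Suppose that every batch of a $t$-round algorithm has at most
$$2^{-18}\,\frac{k\,\xi_t}{t+1}$$
columns. Then there is an SPSD matrix $A$ with unit diagonal, with $\mu_k\le\mu$, and of order polynomial in $k,\mu,1/\epsilon$, such that
$$\mathbb P\Big\{\|A-PA\|_F\le(1+\epsilon)\|A-A_k\|_F\Big\}\le(2t+3)\exp\Big(-\frac{\sqrt k}{240(t+1)}\Big).$$

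Since $\|A-CX\|_F\ge\|A-PA\|_F$ for all $X$, the bound applies to every choice of intersection matrix. For fixed $t$, keeping the best of $e^{o(\sqrt k)}$ independent runs does not overcome it either.

In the hard matrix, the blocks that matter are mixed with $t+1$ layers of decoy blocks. All columns look alike until their block is hit. Layer $\ell$ is sized so that enough of it survives the earlier batches to absorb batch $\ell$.

The constant $2^{-18}$ does not depend on $t$, so the theorem also bounds the number of rounds.

**Corollary 7 (Rounds Needed for $O(k)$ Columns).** Fix $\Lambda\ge1$. If a $t$-round algorithm attains (1) with probability at least $1/2$ on all SPSD matrices with $\mu_k\le\mu$, using at most $\Lambda k$ columns in total, then
$$t+1=\Omega\big(\min\{\log\mu+\log^*k,\ \sqrt k/\log k\}\big).$$
The constant depends only on $\Lambda$.

### 6.2 Lower Bound for Adaptive Sampling

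Adaptive sampling can spend a whole batch on one direction, and so falls well short of Theorem 3.

**Theorem 8 (Lower Bound for Adaptive Sampling).** Let $k\ge6400(t+1)$. Suppose a uniform batch, drawn without replacement, is followed by $t$ batches of adaptive sampling, with at most
$$\frac1{16}\,\mu k\log\frac k{t+1}$$
draws in total. Then there is an SPSD matrix $A=A_k$ with $\mu_k\le\mu$ for which $PA\ne A$ with probability at least $0.9$.

On that event no finite error ratio is attained. Together with Lemma 1, this shows that Lemma 2 is tight. In particular, replacing $\mu$ by a constant in uniform+adaptive², as Wang and Zhang (2014) suggest on empirical grounds, has no worst-case guarantee.

### 6.3 The Standard Nyström Method

Let $K=A^2$. The Gram correspondence (see Gittens, 2011) says that the trace error of the standard Nyström approximation of $K$ on $S$ equals $\|A-PA\|_F^2$. Moreover $\operatorname{tr}(K-K_k)=\Delta$, and the two matrices have the same coherence.

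Algorithm 1 selects its columns using only the diagonal and the selected columns of $K$. Conversely, any algorithm with this access to $K$ is covered by Theorem 6. Taking $A=K^{1/2}$ gives the following.

**Corollary 9 (Batches of Kernel Evaluations).** Fix $t$ and let $k$ be large. Suppose an algorithm reads the diagonal of an SPSD matrix $K$ with $\mu_k\le\mu$, and then $t+1$ batches of columns. To obtain
$$\operatorname{tr}(K-CW^\dagger C^T)\le(1+\epsilon)\operatorname{tr}(K-K_k)$$
with probability at least $1/2$, where $C$ and $W$ are now taken from $K$, $\Theta(k\xi_t)$ columns are necessary and sufficient.

## 7 Conclusions and Future Work

We have determined the number of columns that the modified Nyström method needs when they are chosen in a fixed number of residual-guided rounds. Two rounds reduce the dependence on a large coherence from $\mu$ to $\mu^{1/3}$. For bounded coherence they reduce $\log k$ to $\log\log\log k$. No further reduction is possible in this model, and adaptive sampling achieves neither.

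We have not optimized the constants or tested Algorithm 1 numerically. Its constant grows exponentially in $t$, so we leave open whether $O(\log\mu+\log^*k)$ rounds suffice for $O(k/\epsilon)$ columns in total.

## Appendix A. Proof of Proposition 4

Each $z_\ell$ is continuous and increasing in $x$. The inequality $e^z-1\ge z$ and induction on $\ell$ give
$$z_{\ell+1}(x)\ge x\,z_\ell(x),\qquad z_\ell(\lambda x)\ge\lambda z_\ell(x)\quad(\lambda\ge1). \tag{3}$$
Let $\psi_x(y)=\log(1+y/x)$, and let $\psi_x^t$ be its $t$-th iterate. Then $z_t(x)\ge L$ is equivalent to $x/\mu\ge\psi_x^t(L)$.

(a) By (3), $z_t(x)\ge x^{t+1}/\mu$, which gives the upper bound.

For the lower bound put $x=\max\{\xi_t,L/2\}\ge1$. For $0\le y\le2x$ we have $y/(2x)\le\psi_x(y)\le y$. Hence $x/\mu\ge L/(2x)^t$, that is,
$$(2x)^{t+1}\ge2\mu L .$$
If $\mu\ge L^t$, this forces $2x>L$. If $\epsilon\le1/\log k$, then $\xi_t\ge1/\epsilon\ge L/2$. In both cases $x=\xi_t$, and the claim follows.

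(b) Take $x=\lambda\log^{(t+1)}k$ with $\lambda>0$ fixed. For $1\le\ell\le t$ we have $\log x=o(\log^{(\ell+1)}k)$. Induction on $\ell$ therefore gives $\psi_x^\ell(L)=(1+o(1))\log^{(\ell+1)}k$. So for large $k$, the condition $z_t(x)\ge L$ holds if $\lambda>\mu$ and fails if $\lambda<\mu$. ∎

## Appendix B. Proof of Theorem 5

Put $\beta=\mu k/m$, so that $\|v_j\|_2^2\le\beta$ for all $j$. We analyze the two halves of a batch separately. The first half confines the large part of the residual to a few directions. The second half then confines it to a few columns.

### B.1 Key Lemmas

We use Lemma 3.4 of Tropp (2012): independent bounded random symmetric matrices $X_i$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big). \tag{4}$$

**Lemma 10 (Few Directions Remain).** Let $R$ be a residual and $T$ a set of $n\ge1$ indices. Put $\phi=\Delta+\|R_{T^c}\|_F^2$ and $y=s/(n\beta)$. Select $s$ independent uniform indices from $T$, and let $R'$ be the new residual. There is a random orthogonal projector $H$ such that
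$$\mathbb E\operatorname{rank}H\le ke^{-y/8},\qquad\mathbb E\|R'(I-H)\|_F^2\le5\phi .$$

*Proof.* Let the indices be $j_1,\dots,j_s$, and set
$$D=\sum_{j\notin T}e_je_j^T+\frac ns\sum_{i=1}^se_{j_i}e_{j_i}^T,\qquad M=V^TDV .$$
Then $\mathbb ED=I_m$ and $\mathbb EM=I_k$. Let $Z$ be the spectral projector of $M$ for the eigenvalues below $1/2$, and let $H=VZV^T$.

Write $M=M_0+\sum_iY_i$, where $M_0\succeq0$ is deterministic and $Y_i=(n/s)v_{j_i}v_{j_i}^T$. We have $0\preceq yY_i\preceq I$. Let $\kappa=1-1/e$. Since $e^{-u}\le1-\kappa u$ on $[0,1]$,
$$\log\mathbb Ee^{-yY_i}\preceq\mathbb Ee^{-yY_i}-I\preceq-\kappa y\,\mathbb EY_i .$$
Also $-yM_0\preceq-\kappa yM_0$. By (4) and the monotonicity of the trace exponential, $\mathbb E\operatorname{tr}e^{-yM}\le ke^{-\kappa y}$. Now $\operatorname{rank}Z\le e^{y/2}\operatorname{tr}e^{-yM}$ and $\kappa-1/2>1/8$, which gives the first claim.

Let $N'=R'(I-VV^T)$. This is $A-A_k$ multiplied on the left by an orthogonal projector. Hence $\|N'\|_F^2\le\Delta$, and
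$$\mathbb E\|N'D^{1/2}\|_F^2\le\mathbb E\|(A-A_k)D^{1/2}\|_F^2=\Delta .$$
The sampled columns of $R'$ vanish, so $\|R'D^{1/2}\|_F^2\le\|R_{T^c}\|_F^2$. Since $I-Z\preceq2M$,
$$\|R'V(I-Z)\|_F^2\le2\|R'VV^TD^{1/2}\|_F^2\le4\|R_{T^c}\|_F^2+4\|N'D^{1/2}\|_F^2 .$$
Finally, $\|R'(I-H)\|_F^2=\|N'\|_F^2+\|R'V(I-Z)\|_F^2$. Taking expectations gives the second claim. ∎

**Lemma 11 (Few Columns Remain).** Let $R'$ be a residual, $H$ an orthogonal projector of rank $r$, and $T$ a set of $n\ge1$ indices. Select $s$ independent uniform indices from $T$, and let $R''$ be the new residual. There is a random set $B\subseteq T$ such that
$$\mathbb E|B|\le\frac{2nr}s,\qquad\mathbb E\|R''_{T\setminus B}\|_F^2\le4\|R'(I-H)\|_F^2 .$$

*Proof.* We follow the leave-one-out idea of Cohen et al. (2015). Add an independent uniform index $j_{s+1}\in T$ to the sample, and put $\Sigma=[e_{j_1},\dots,e_{j_{s+1}}]$. Let $\Pi$ be the orthogonal projector onto the row space of $H\Sigma$. Then $\operatorname{tr}\Pi\le r$, and with $E=R'(I-H)$,
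$$R'\Sigma(I-\Pi)=E\Sigma(I-\Pi).$$

Let $d_i$ be the distance from column $i$ of $R'\Sigma$ to the span of its other columns. Column $i$ of the identity above gives $(1-\Pi_{ii})d_i\le\|E\Sigma(I-\Pi)e_i\|_2$. Therefore
$$\sum_{i:\ \Pi_{ii}\le1/2}d_i^2\le4\|E\Sigma\|_F^2,\qquad\#\{i:\Pi_{ii}>1/2\}\le2r .$$

Given $j_1,\dots,j_s$, let $B$ be the set of values of $j_{s+1}$ for which $\Pi_{s+1,s+1}>1/2$. The $s+1$ indices are exchangeable, so $\mathbb E|B|\le2nr/(s+1)$. Since $\|R''e_{j_{s+1}}\|_2\le d_{s+1}$, exchangeability also gives
$$\mathbb E\|R''_{T\setminus B}\|_F^2\le\frac{4n}{s+1}\,\mathbb E\|E\Sigma\|_F^2=4\|E_T\|_F^2\le4\|E\|_F^2 .\qquad∎$$

**Lemma 12 (From One Side to Two).** Every orthogonal projector $P$ satisfies
$$\|A-PAP\|_F^2\le\Delta+4\|(I-P)AV\|_F^2 .$$

*Proof.* Put $Q=I-P$, $N=A-A_k$ and $X=A_k-PA_kP$. The matrix $PAP$ is the closest to $A$ among those of the form $PYP$. Thus
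$$\|A-PAP\|_F^2\le\|N+X\|_F^2=\Delta+\|X\|_F^2+2\langle N,X\rangle .$$
The decomposition $X=QA_k+PA_kQ$ is orthogonal, so $\|X\|_F^2\le2\|QA_k\|_F^2$.

We also have $X=QA_k+A_kQ-QA_kQ$ and $NA_k=0$. Write $A_k=\sum_{i\le k}\lambda_iu_iu_i^T$ and use $\|N\|_2\le|\lambda_i|$ to get
$$\langle N,X\rangle=-\sum_{i\le k}\lambda_i(Qu_i)^TN(Qu_i)\le\sum_{i\le k}\lambda_i^2\|Qu_i\|_2^2=\|QA_k\|_F^2 .$$
The lemma follows because $\|QA_k\|_F=\|QAV\|_F$. ∎

### B.2 Proof of the Theorem

Let $\phi_\ell=\Delta+\|R_{T_\ell^c}\|_F^2$, where $R$ is the residual at the start of batch $\ell$. Since $n_0=m$, we have $\phi_0=\Delta$. The definitions give
$$\frac{n_\ell\beta}s\le\frac1{az_\ell}. \tag{5}$$

**Batches $\ell<t$.** Condition on the earlier batches. Apply Lemma 10 to the first $s$ draws and Lemma 11 to the other $s$. This yields a set $B_\ell$ with $\mathbb E\|R''_{T_\ell\setminus B_\ell}\|_F^2\le20\phi_\ell$. If $T_\ell$ is empty, take $B_\ell$ empty. By (5), $a\ge8$ and $e^z-1\le ze^z$,
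$$\mathbb E|B_\ell|\le\frac{2n_\ell k}s\,e^{-z_\ell}\le\frac2a\cdot\frac{mz_0}{xz_\ell e^{z_\ell}}\le\frac2a\cdot\frac{mz_0}{z_{\ell+1}} .$$
As $|B_\ell|$ is an integer, the event $\mathcal E_\ell=\{|B_\ell|\le n_{\ell+1}\}$ fails with probability at most $2/a$.

The set $T_{\ell+1}$ holds the $n_{\ell+1}$ largest columns of $R''$. So on $\mathcal E_\ell$,
$$\phi_{\ell+1}\le\Delta+\|R''_{B_\ell^c}\|_F^2\le\phi_\ell+\|R''_{T_\ell\setminus B_\ell}\|_F^2 .$$
For $\mathcal E=\bigcap_{\ell<t}\mathcal E_\ell$, iterating gives
$$\mathbb P(\mathcal E^c)\le2t/a,\qquad\mathbb E[\mathbf 1_{\mathcal E}\,\phi_t]\le21^t\Delta . \tag{6}$$

**Batch $t$.** Condition on the earlier batches, and let $R$ be their residual. Apply Lemma 10 to the first $s$ uniform draws to obtain $R'$ and $H$. If $T_t$ is empty, take $R'=R$ and $H=0$. Since $z_t\ge L\ge\log k+1$,
$$\mathbb P(H\ne0)\le ke^{-aL/8}\le e^{-a/8},\qquad\mathbb E\big[\mathbf 1_{H=0}\|R'\|_F^2\big]\le5\phi_t . \tag{7}$$

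Now condition on these draws too. Let $p_j=1/n_t$ for $j\in T_t$. For $j\notin T_t$, let $p_j$ be the probability in Step 4, or zero if that step is skipped. If $p_j=0$, then $R'e_j=0$. Let
$$\widehat X=\sum_j\frac{R'e_jv_j^T}{s\,p_j},$$
where the sum runs over the remaining draws with multiplicity. Then $\mathbb E\widehat X=R'V$.

The final projector $I-P$ annihilates $\widehat X$, so $(I-P)AV=(I-P)(R'V-\widehat X)$. By independence and $\|R'e_j\|_2\le\|Re_j\|_2$,
$$\mathbb E\|(I-P)AV\|_F^2\le\sum_{j:\,p_j>0}\frac{\|R'e_j\|_2^2\|v_j\|_2^2}{s\,p_j}\le\frac{n_t\beta}s\|R'\|_F^2+\frac ks\|R_{T_t^c}\|_F^2 .$$
Both coefficients are at most $\epsilon/a$, by (5) and $z_t,x\ge1/\epsilon$. With (6) and (7) we get
$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{H=0}\|(I-P)AV\|_F^2\big]\le\frac{6\cdot21^t}a\,\epsilon\Delta=\frac{\epsilon\Delta}{50}.$$
By Markov's inequality, the probability that $\|(I-P)AV\|_F^2>\epsilon\Delta/4$ is at most $0.08+2t/a+e^{-a/8}<0.1$. Lemma 12 completes the proof. ∎

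## Appendix C. Proof of Theorem 6

### C.1 The Hard Matrices

Let $c=2^{-18}k\xi_t$, which bounds the total number of selected columns. Set
$$\rho=\lceil\max\{16k,\ 2c/\epsilon\}\rceil,\qquad w=\lceil8\mu/\epsilon\rceil,\qquad b=\rho w .$$
A *target* is the $b\times b$ block $\frac12(I_\rho+J_\rho)\otimes J_w$. A *decoy* of order $n\ge b$ is the block $(1-\alpha)I_n+\alpha J_n$, where $\alpha\in(0,1)$ is defined by
$$\alpha^2(n-1)=w-1+(b-w)/4 .$$

**Lemma 13.** Let $A$ be block diagonal with $k$ blocks. Suppose $k'\ge k/2$ of them are targets, and the rest are decoys with orders in $[b,\mu b]$.

(a) The matrix $A$ is SPSD with unit diagonal, $A^2$ has constant diagonal, and $\mu_k\le\mu$.

(b) Let at most $c$ columns be selected. Suppose that some target contains none of them, or that at least half of the targets contain at most $1/(64\epsilon)$ each. Then $\|A-PA\|_F>(1+\epsilon)\|A-A_k\|_F$.

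*Proof.* (a) Every diagonal entry is $1$, and every column has squared norm $w+(b-w)/4$.

A target has one eigenvalue $w(\rho+1)/2$, then $\rho-1$ eigenvalues $w/2$, and otherwise zeros. A decoy has one eigenvalue $1+\alpha(n-1)\ge(b+1)/2$, and its other eigenvalues equal $1-\alpha$. So $A$ is SPSD, and its leading $k$-dimensional eigenspace is spanned by the indicator vectors of the blocks. Hence $\mu_k=m/(kb)\le\mu$.

(b) Since $m\le2\mu k'\rho w$, the eigenvalues above give
$$0<\Delta\le k'\rho w^2/4+m\le(1+\epsilon)\,k'\rho w^2/4 .$$

A target has $\rho$ distinct columns, each repeated $w$ times. Suppose $d$ distinct ones are selected. We have $(I_\rho+J_\rho)^2=I_\rho+\theta J_\rho$ with $\theta=\rho+2$. The Schur complement of a $d\times d$ principal submatrix of this matrix is $I_{\rho-d}+h(d)J_{\rho-d}$, where
$$h(d)=\frac\theta{1+d\theta}.$$
So this target contributes exactly $(w^2/4)(\rho-d)(1+h(d))$ to $\|A-PA\|_F^2$.

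Let $\bar h$ be the average of $h(d)$ over the targets. We have $h(0)\ge16k$, and $h(d)\ge1/(2d)$ for $d\ge1$. Either hypothesis therefore gives $\bar h\ge16\epsilon$. Also $1-c/\rho\ge1-\epsilon/2\ge1/(1+\epsilon)$. Thus
$$\frac{\|A-PA\|_F^2}\Delta\ge\frac{(1-c/\rho)(1+\bar h)}{1+\epsilon}\ge\frac{1+16\epsilon}{(1+\epsilon)^2}>(1+\epsilon)^2,$$
because $(1+\epsilon)^4\le1+15\epsilon$ on $(0,1]$. ∎

### C.2 Proof of the Theorem

We may assume $\sqrt k\ge240(t+1)$, since otherwise the probability bound exceeds $1$. Write $\eta=\exp(-\sqrt k/(240(t+1)))$.

If $\xi_t\le2^{10}/\epsilon$, take $k$ targets and no decoys. Then $c\le k/(256\epsilon)$, so at least half of the targets contain at most $1/(64\epsilon)$ selected columns. By Lemma 13 the algorithm always fails.

Now assume $\xi_t>2^{10}/\epsilon$. Then $z_t(\xi_t)=L$ by continuity. Put $x=\xi_t/512$ and $z_\ell=z_\ell(x)$. By (3),
$$x\ge\frac2\epsilon,\qquad z_t\le\frac L{512},\qquad\sum_{i\le\ell}z_i\le2z_\ell,\qquad z_\ell\le\frac{z_t}x\le\frac{\epsilon L}{1024}\ \ (\ell<t). \tag{8}$$

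**The input.** Let $g=\lfloor k/(2t+2)\rfloor\ge k/(4t+4)$. For $\ell=0,\dots,t$, *layer* $\ell$ consists of $g$ decoys of order $\sigma_\ell b$, where
$$\sigma_0=\lfloor\mu\rfloor,\qquad\sigma_\ell=\lceil1/z_{\ell-1}\rceil\quad(\ell\ge1).$$
For $\ell\ge1$ we have $1/z_{\ell-1}\le\mu/x\le\mu/2$. So $1\le\sigma_\ell\le\mu$ for all $\ell$. The remaining $k'=k-(t+1)g\ge k/2$ blocks are targets.

The input is this matrix with its rows and columns relabeled by one uniformly random permutation. It suffices to bound the success probability of a deterministic algorithm on this random input. Averaging then gives a fixed bad permutation for each randomized algorithm.

**What the algorithm learns.** Call a block *open* once one of its columns has been selected, and *closed* until then. After each batch, reveal the labels of all columns of every open block. This determines $Ae_j$ and $A^2e_j$ for each selected $j$. The two diagonals are constant and carry no information.

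Conditional on everything revealed, the remaining labels are matched uniformly to the columns of the closed blocks. So if a batch contains $n$ unrevealed labels, these form a uniform sample of $n$ closed columns without replacement.

We generate the process as follows. Attach independent standard exponential variables $\tau_{\ell,j}$ to all pairs of a batch $\ell$ and a column $j$. In batch $\ell$, give the $n$ chosen labels, in order, to the closed columns with the $n$ smallest values of $\tau_{\ell,j}$. Label the other columns of the newly opened blocks uniformly at random from the unused labels. This has the correct distribution.

**Marks.** Say that column $j$ is *marked in batch $\ell$* if $\tau_{\ell,j}\le z_\ell/(2b)$. The marks are independent and do not depend on the algorithm. Since $z_\ell\le L\le b$, each mark has probability between $z_\ell/(4b)$ and $z_\ell/(2b)$.

Call a block *$\ell$-clean* if it has no mark in batches $0,\dots,\ell$. Every block is $(-1)$-clean. By (8), a block of order $\sigma b$ satisfies
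$$\mathbb P\{\text{the block is $\ell$-clean}\}\ge e^{-\sigma z_\ell}. \tag{9}$$

Let $N_\ell$ count the columns that are marked in batch $\ell$ and lie in $(\ell-1)$-clean decoys of layer $\ell$. Let $\mathcal F$ be the event that $N_\ell\ge gx/128$ for every $\ell$. The number $gx/128$ is at least $2^{-18}k\xi_t/(t+1)$, the largest allowed batch size.

On $\mathcal F$, we claim that the following hold for each $\ell$:

1. Every closed column selected in batch $\ell$ is marked in batch $\ell$.
2. Every $\ell$-clean block is closed after batch $\ell$.

Indeed, suppose the $(\ell-1)$-clean blocks are closed before batch $\ell$. Then at least $N_\ell$ closed columns are marked. The batch takes at most $N_\ell$ closed columns, in increasing order of $\tau_{\ell,j}$, so it takes only marked ones. This proves the first statement, and the second follows.

**The probability of $\mathcal F$.** Let $q_\ell$ be the probability that a decoy of layer $\ell$ is $(\ell-1)$-clean. We claim that
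$$q_\ell\ge e^{-2}k^{-1/2},\qquad q_\ell\sigma_\ell z_\ell\ge x/8 . \tag{10}$$
For $\ell=0$ we have $q_0=1$ and $\sigma_0z_0\ge x/2$. For $\ell\ge1$ put $z=z_{\ell-1}$. Then $\sigma_\ell z\le1+z$, and $z\le(\log k+1)/1024$ by (8). With (9) this gives the first inequality. For the second there are two cases.

- If $z<1$, then $1\le\sigma_\ell z\le2$ and $z_\ell\ge xz$. So $q_\ell\sigma_\ell z_\ell\ge e^{-2}x$.
- If $z\ge1$, then $\sigma_\ell=1$. So $q_\ell\sigma_\ell z_\ell\ge xe^{-z}(e^z-1)\ge x/2$.

A binomial variable of mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$. So at least $gq_\ell/2$ decoys of layer $\ell$ are $(\ell-1)$-clean, except with probability $e^{-gq_\ell/8}\le\eta$. Given such a set of decoys, $N_\ell$ is binomial with mean at least
$$\frac{gq_\ell}2\cdot\sigma_\ell b\cdot\frac{z_\ell}{4b}\ge\frac{gx}{64}.$$
It falls below $gx/128$ with probability at most $e^{-g/256}\le\eta$. Hence $\mathbb P(\mathcal F^c)\le2(t+1)\eta$.

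**The targets, when $\log k\ge1/\epsilon$.** Here $z_t\le\frac12\log k$. By (9), the targets are $t$-clean independently, each with probability at least $k^{-1/2}$. So some target is $t$-clean, except with probability $e^{-\sqrt k/2}\le\eta$. On $\mathcal F$, this target contains no selected column.

**The targets, when $\log k<1/\epsilon$.** Here (8) gives $z_t\le1/(256\epsilon)$, and $z_{t-1}\le1/512$ if $t\ge1$. Call a target *good* if it is $(t-1)$-clean and has at most $1/(64\epsilon)$ marks in batch $t$. By (9) and Markov's inequality, a target fails to be good with probability at most
$$\frac1{512}+64\epsilon\cdot\frac{z_t}2<\frac14 .$$
These events are independent. By Hoeffding's inequality, at least half of the targets are good, except with probability $e^{-k'/8}\le\eta$. On $\mathcal F$, a good target is closed before batch $t$, and only its marked columns can be selected in that batch. So it contains at most $1/(64\epsilon)$ selected columns.

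In both cases Lemma 13(b) applies, except with probability at most $(2t+3)\eta$. ∎

### C.3 Proof of Corollary 7

We may assume $2t+2\le\sqrt k/(240\log k)$. Cut each batch into pieces of at most $\lceil\Lambda k/(t+1)\rceil$ columns. This gives a $(2t+1)$-round algorithm with the same output, whose batches have at most $2\Lambda k/(t+1)$ columns.

For this algorithm, the probability bound of Theorem 6 is at most $(4t+5)/k<1/2$. So the hypothesis on the batch size must fail, which gives $\xi_{2t+1}\le x:=2^{20}\Lambda$. Hence $z_{2t+1}(x)\ge L$.

While $z_\ell\le1$ we have $z_{\ell+1}\le2xz_\ell$. Going from $z_0=x/\mu$ to $L>1$ therefore requires $(2x)^{2t+2}\ge\mu$.

Next, the numbers $u_\ell=z_\ell+\log(2x)$ satisfy $u_0\le2x$ and $u_{\ell+1}\le e^{u_\ell}$. Reaching $\log k$ therefore requires $2t+1\ge\log^*k-O(1)$. The two bounds give the corollary. ∎

## Appendix D. Proof of Theorem 8

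Let $c=\frac1{16}\mu k\log\frac k{t+1}$, $b=\lceil2c\rceil$, $\gamma=(20c)^{-1/2}$ and $m=\lfloor\mu\rfloor kb$. Take the $m\times m$ matrix
$$A=\operatorname{diag}(\gamma J_b,\ \gamma^2J_b,\ \dots,\ \gamma^kJ_b,\ 0).$$
It has rank $k$ and coherence $\lfloor\mu\rfloor$.

A uniform batch of size $c_1\le c$ misses a given nonzero block with probability
$$\prod_{i=0}^{c_1-1}\Big(1-\frac b{m-i}\Big)\ge\Big(1-\frac{2b}m\Big)^c\ge e^{-8c/(\mu k)}=\sqrt{\frac{t+1}k}.$$
Let $Y$ be the number of nonzero blocks it misses. Then $\mathbb EY\ge\sqrt{k(t+1)}\ge80(t+1)$. The events of missing two different blocks are negatively correlated, because $1-2u\le(1-u)^2$. So $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives $\mathbb P(Y\le t)\le4/\mathbb EY\le1/20$.

A block that has been hit has zero residual. If block $i$ has not been hit, its squared residual is $\gamma^{2i}b^2$. So each adaptive draw lands in the first block missed by the earlier batches, except with probability at most $\gamma^2$. With probability at least $1-c\gamma^2=0.95$, every adaptive batch therefore hits at most one new block.

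With probability at least $0.9$, some nonzero block is never hit, and then $PA\ne A$. ∎
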